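# Multi-snapshot Super-resolution at Fixed Noise: Generically Correlated Clumps Are Easier to Resolve than Uncorrelated Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing optimality results for multi-snapshot ESPRIT require the noise to vanish as the super-resolution factor (SRF) grows. This paper asks what is possible when only the number $L$ of snapshots can be increased. We consider a fixed uniform array with at least twice as many sensors as sources, white Gaussian noise, a positive-definite amplitude covariance $X$, and shrinking clumps of fixed shape. For every noise level and all $L$ above a constant, we determine the local minimax error up to factors independent of the noise, $L$ and SRF. For $R$ clumps of $\lambda\ge2$ sources at a fixed noise level, the error, once it is below the separation, has order $\mathrm{SRF}^{2\lambda-2}/\sqrt L$ if $X$ is diagonal. For almost every $X$ it has order $\mathrm{SRF}^{\lambda-1+n}/\sqrt L$, where $n<\sqrt{\lambda/R}$ is the least nonnegative integer with $R(n+1)(n+2)\ge\lambda$. Thus generic correlation helps, and so do additional clumps. A non-iterative algorithm attains these rates. In contrast, as $L\to\infty$, MUSIC, ESPRIT and all smooth methods based on the empirical signal space alone suffer the exponent $2\lambda-2$ somewhere in every neighborhood of $X$.

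## I. Introduction

### A. Problem formulation and motivation

Let $\Omega=\{\omega_j\}_{j=1}^S$ be a subset of the torus $\mathbb T=\mathbb R/\mathbb Z$. An array of $M$ sensors records the snapshots
$$
\boldsymbol y(t_\ell)=\Phi\,\boldsymbol x(t_\ell)+\boldsymbol e(t_\ell),\qquad \ell=1,\dots,L. \tag{1.1}
$$
The columns of $\Phi=\Phi(\Omega)$ are $\phi(\omega_j)$, where $\phi(\omega)=(e^{-2\pi i m\omega})_{m=0}^{M-1}$. The amplitudes $\boldsymbol x(t_\ell)\in\mathbb C^S$ are unknown, and the noise has standard deviation $\nu$. The goal is to estimate $\Omega$. If $\Delta$ is the minimum separation of $\Omega$, the super-resolution factor is $\mathrm{SRF}=1/((M-1)\Delta)$.

Li, Zhu, Gao and Liao [1] studied MUSIC [2] and ESPRIT [3] when $\Omega$ consists of separated clumps of at most $\lambda$ sources and the amplitude covariance $X$ is positive definite. For ESPRIT they obtained an error of order $\nu\,\mathrm{SRF}^{\lambda-1}/\sqrt L$, together with a matching Cramér–Rao bound (CRB). The exponent $\lambda-1$ is half the single-snapshot exponent $2\lambda-2$.

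Their Assumption II.1(e) requires
$$
\nu\le\sigma_S(\Phi)\sqrt{\lambda_{\min}(X)}, \tag{1.2}
$$
and the right side has order $\mathrm{SRF}^{1-\lambda}$. This condition does not involve $L$. Every individual snapshot must therefore become cleaner as the sources move closer, however many snapshots are collected. In an experiment, it is usually easier to record for longer than to lower the noise. This raises the question: *at a given noise level, how many snapshots does it take to resolve a clump, and are MUSIC and ESPRIT still the right methods?*

### B. Main results

All results concern a fixed array with $M\ge2S$, white Gaussian noise, a positive-definite $X$, and clumps of fixed shape as $\mathrm{SRF}\to\infty$. Constants may depend on $M$, the clump geometry and $X$.

(a) We define an explicit rate $\mathcal E$ in terms of certain mixed moments of $X$. An algorithm that knows neither $X$ nor $\nu$ has error $O(\mathcal E)$ for every $\nu>0$ and $L\ge S$ (Theorem III.1). For $L$ above a constant, the local minimax error over all estimators, biased or not, has order $\min(\Delta,\mathcal E)$ (Theorem IV.1). The number of sources can also be estimated once $\mathcal E$ is small and $L$ is above a constant (Theorem III.2).

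(b) We evaluate $\mathcal E$ at every noise level for diagonal $X$, which is the worst case, and for almost every $X$, which is the best case (Theorem V.1). Take $R$ clumps of size $\lambda$ and a fixed $\nu$. Resolving the sources takes on the order of
$$
\mathrm{SRF}^{4\lambda-2}\quad\text{snapshots for diagonal }X,\qquad
\mathrm{SRF}^{2\lambda+2n_*}\quad\text{for almost every }X,
$$
where
$$
n_*=\min\{n\ge0:\ R(n+1)(n+2)\ge\lambda\}. \tag{1.3}
$$
In particular, if $R\ge\lambda/2$, then for almost every $X$ the rate of [1] is attainable for all $\nu\le1$ (Corollary V.2).

(c) No smooth method that sees only the empirical signal space can obtain this gain throughout a neighborhood of $X$. As $L\to\infty$, its worst error there has at least the order for uncorrelated sources (Theorem VI.2). This applies to MUSIC and ESPRIT.

### C. Comparison and connection to other works

The sharpest finite-sample analysis of multi-snapshot ESPRIT that we know is by Huang and Liu [4]. Their Theorem 3.3 weakens the requirement on $L$ in [1] but retains (1.2). Yang [5] allows any noise level. For clumps at fixed noise his bound has order $\mathrm{SRF}^{3\lambda-3}/\sqrt L$, as explained in [4]. An intermediate estimate in the proof of [4, Lemma A.2] points to the exponent $2\lambda-2$ for ESPRIT without (1.2). For generic $X$, our exponent $\lambda-1+n_*$ is below both and is optimal. Unlike these works, we do not track the dependence on $M$.

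Classical theory fixes $\Omega$ and lets $L\to\infty$. In that limit, MUSIC can be inefficient for correlated sources [6], and the CRB for Gaussian amplitudes (the unconditional CRB [7]) is attained by MODE [8] and weighted subspace fitting [9]. Our algorithm is a variant of the first step of MODE. Its eigenvalue weights come from [8], [9], and its conjugate-symmetric polynomial appears in [10]. Our contributions are the finite-sample analysis, the minimax lower bound, and the evaluation of the rate.

Lee derived small-separation expansions of the conditional [11] and unconditional [12] CRB. We know [12] only through citations, and it may contain special cases of our rate at the level of the CRB.

The effect of correlation and phase on the conditional CRB is studied in [13], and its effect on two-point resolution in [14]. For one snapshot with uniformly random phases, Wen, Lu, Jiang and Chui [15] obtain the low-noise exponent $3(\lambda-1)/2$, compared with the worst-case $2\lambda-2$ of [16]. The idea that one complex equation supplies two real constraints on the locations occurs in [15] and already in [17]. Bounded adversarial noise with several snapshots is treated in [18]. We have not found the law (1.3), or its dependence on the number of clumps, in earlier work.

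### D. Organization

Section II gives the assumptions and defines the rate. Section III presents the algorithm and Section IV the lower bound. Section V evaluates the rate, and Section VI treats MUSIC and ESPRIT. Section VII concludes, and Section VIII contains the proofs.

### E. Notation

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\sigma_S$ denotes the $S$-th largest singular value. The matching distance is $\operatorname{md}(\widehat\Omega,\Omega)=\min_\pi\max_j|\widehat\omega_{\pi(j)}-\omega_j|_{\mathbb T}$, where $\pi$ ranges over permutations.

Constants in $\lesssim$ and $\asymp$ may depend on the fixed data of Assumption II.1, on $X$, and on the radius $\eta$ of Definition II.4. They do not depend on $\varepsilon$, $\nu$ or $L$, except that $\asymp_\nu$ allows dependence on $\nu$. For positive-definite matrices, $\asymp$ refers to the Loewner order.

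## II. Assumptions and covariance matrices

**Assumption II.1 (Clumps).** Fix $M\ge2S$, distinct points $\theta_1,\dots,\theta_R\in[0,1)$, a partition $\Lambda_1,\dots,\Lambda_R$ of $\{1,\dots,S\}$, and real offsets $\tau_1,\dots,\tau_S$ that are distinct within each $\Lambda_r$. The support $\Omega_\varepsilon$ consists of the points
$$
\omega_j=\theta_r+\varepsilon\tau_j,\qquad j\in\Lambda_r .
$$
Put $\lambda_r=|\Lambda_r|$ and $\lambda=\max_r\lambda_r$, and assume $\lambda\ge2$. Throughout, $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0<1$ is a sufficiently small constant.

Thus $\mathrm{SRF}\asymp1/\varepsilon$. The equispaced clumps of [1, Section VI] are a special case.

**Assumption II.2 (Amplitudes and noise).** The amplitudes are deterministic, $L\ge S$, and $X=\frac1L\sum_\ell\boldsymbol x(t_\ell)\boldsymbol x(t_\ell)^*$ is positive definite. The noise entries are independent $CN(0,\nu^2)$ variables, with $\nu>0$ arbitrary.

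Let $X_L,E_L,Y_L$ be the matrices whose columns are $\boldsymbol x(t_\ell),\boldsymbol e(t_\ell),\boldsymbol y(t_\ell)$ divided by $\sqrt L$. Set
$$
\widehat Y=Y_LY_L^*,\qquad Y=\Phi X\Phi^*,\qquad \Sigma=\mathbb E\widehat Y=Y+\nu^2I .
$$

**Definition II.3 (Mixed moments and the rate).** Fix a clump $r$. Consider the triples $(a,s,b)$ with $0\le a<\lambda_r$, $1\le s\le R$ and $0\le b<\lambda_s$. Each triple has a *mixed moment*, defined for real vectors $v\in\mathbb R^{\Lambda_r}$, and a *weight*:
$$
m_{a,s,b}(v)=\sum_{j\in\Lambda_r}\sum_{k\in\Lambda_s}v_j\,\tau_j^a\,X_{jk}\,\tau_k^b,
\qquad
w_{a,b}=\varepsilon^a\min\Big(1,\frac{\varepsilon^b}{\nu}\Big).
$$
A set of triples is *determining* if its mixed moments vanish simultaneously only at $v=0$. Let $\kappa_r$ be the largest $w$ such that the triples of weight at least $w$ form a determining set. Define
$$
\mathcal E=\frac{\nu}{\sqrt L}\,\max_{1\le r\le R}\frac{\varepsilon^{1-\lambda_r}}{\kappa_r}. \tag{2.1}
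$$

The triples $(0,r,b)$ with $b<\lambda_r$ are determining, because the principal submatrix of $X$ on $\Lambda_r$ and the Vandermonde matrix of the offsets are invertible. Hence $\kappa_r$ is well defined, and
$$
\min\big(1,\varepsilon^{\lambda_r-1}/\nu\big)\le\kappa_r\le1 . \tag{2.2}
$$
Under (1.2), this gives $\kappa_r\asymp1$, and $\mathcal E$ reduces to the rate of [1].

**Definition II.4 (Local minimax error).** Let $\mathcal N_\eta$ be the set of instances of (1.1) whose support has offsets $\tau'$ with $\max_j|\tau_j'-\tau_j|\le\eta$, and whose amplitude covariance $X'$ satisfies $\|X'-X\|_2\le\eta$. Writing $\Omega'$ for the support of an instance, put
$$
\mathfrak R_\eta=\inf_{\widehat\Omega}\ \sup_{\mathcal N_\eta}\ \big(\mathbb E\operatorname{md}(\widehat\Omega,\Omega')^2\big)^{1/2}.
$$
The infimum is over all estimators, including those that know $\nu$, $\varepsilon$, $X$ and the data of Assumption II.1.

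## III. A weighted annihilating filter and its stability

Let $\mathcal P_k$ be the set of polynomials $p(z)=\sum_{m=0}^kp_mz^m$ with $p_{k-m}=\overline{p_m}$ and $\sum_m|p_m|^2=1$. For $p\in\mathcal P_k$, let $T(p)$ be the $(M-k)\times M$ matrix defined by $(T(p)y)_n=\sum_mp_my_{n+m}$.

> **Algorithm 1.** *Input:* the snapshots and $S$.
> 1. Form $\widehat Y$, and let $\widehat\nu^2$ be its smallest eigenvalue.
> 2. Form $\widehat H=(\widehat Y-\widehat\nu^2I)\widehat Y^{-1/2}$. If $\widehat Y$ is singular, set $\widehat H=\widehat Y^{1/2}$.
> 3. Let $\widehat p$ minimize $\|T(p)\widehat H\|_F$ over $p\in\mathcal P_S$.
> 4. Return $\widehat\omega_j=-\arg(\widehat z_j)/2\pi$, where the $\widehat z_j$ are the roots of $\widehat p$. If $\widehat p_S=0$, return any $S$ points.

Step 3 amounts to finding a bottom eigenvector of a real symmetric matrix of size $S+1$.

**Theorem III.1.** *Under Assumptions II.1 and II.2, there is a constant $\eta_0>0$ such that, for every instance in $\mathcal N_{\eta_0}$, the output of Algorithm 1 satisfies*
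$$
\mathbb E\operatorname{md}(\widehat\Omega,\Omega')^2\lesssim\mathcal E^2 .
$$

No lower bound on the signal-to-noise ratio is required. The same residual can be used to count the sources. Given $\delta\in(0,1)$, let $\widehat S$ be the least $k\le M/2$ with
$$
\min_{p\in\mathcal P_k}\|T(p)\widehat H\|_F\le\frac{10M^{3/2}\,\widehat\nu}{\sqrt{\delta L}} . \tag{3.1}
$$

**Theorem III.2.** *Under Assumptions II.1 and II.2, there is a constant $c>0$ such that, if $L\ge24M^2/\delta$ and $\mathcal E\le c\sqrt\delta$, then $\widehat S=S$ with probability at least $1-\delta$.*

## IV. Minimax lower bound

**Theorem IV.1.** *Let Assumptions II.1 and II.2 hold, and fix $0<\eta\le\eta_0$. There is an $L_0$, independent of $\varepsilon$ and $\nu$, such that for all $L\ge L_0$,*
$$
\mathfrak R_\eta\asymp\min(\varepsilon,\mathcal E).
$$

When $\mathcal E\ge\varepsilon$, the data improve on prior knowledge of the neighborhood by at most a constant factor. When $\mathcal E\le\varepsilon$, Algorithm 1 is optimal up to a constant.

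## V. Correlated versus uncorrelated sources

**Theorem V.1.** *Fix the data of Assumption II.1. The following hold for all $\varepsilon\in(0,1)$ and $\nu>0$.*

*(a) Uncorrelated sources. If $X$ is diagonal and positive definite, then $\mathcal E$ equals*
$$
\mathcal E_{\max}:=\frac{\nu\,\varepsilon^{1-\lambda}}{\sqrt L}\max\big(1,\nu\,\varepsilon^{1-\lambda}\big).
$$
*Every positive-definite $X$ has $\mathcal E\le\mathcal E_{\max}$.*

*(b) Generic sources. List the weights of all triples of clump $r$ in non-increasing order, with multiplicity. For every positive-definite $X$, the number $\kappa_r$ is at most the $\lceil\lambda_r/2\rceil$-th entry of this list. Equality holds for every $r$ when $X$ lies outside the zero set of a nonzero real polynomial, which depends only on the partition and the offsets.*

We call a positive-definite $X$ outside this zero set *generic*. Generic matrices form an open set of full measure in the positive-definite cone.

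**Corollary V.2.** *Let Assumption II.1 hold and let $X$ be generic.*

*(a) If all clumps have size $\lambda$, then with $n_*$ as in (1.3),*
$$
\mathcal E\asymp_\nu\frac{\mathrm{SRF}^{\lambda-1+n_*}}{\sqrt L},\qquad \sqrt{\lambda/R}-2<n_*<\sqrt{\lambda/R}.
$$

*(b) If all clumps have size $\lambda$, then $\mathcal E\asymp\nu\,\mathrm{SRF}^{\lambda-1}/\sqrt L$ as $\varepsilon\to0$ if and only if $\nu=O(\varepsilon^{\lceil\lambda/(2R)\rceil-1})$.*

*(c) If $R\ge\lambda/2$, with clumps of any sizes, then $\mathcal E=\max(\nu,\nu^2)\,\varepsilon^{1-\lambda}/\sqrt L$.*

Say that the sources are resolved when the error is at most a sufficiently small fixed multiple of $\varepsilon$. By Theorem IV.1, the number of snapshots needed for this at fixed $\nu$ has the order of the following power of SRF.

| Clump size $\lambda$ | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|
| Diagonal $X$ | 6 | 10 | 14 | 22 | 46 |
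| Generic $X$, one clump | 4 | 8 | 10 | 14 | 28 |
| Generic $X$, two clumps | 4 | 6 | 8 | 14 | 26 |

The gain has a simple explanation. The matrix $Y$ samples the two-dimensional Fourier transform of the measure $\sum_{j,k}X_{jk}\delta_{(\omega_j,\omega_k)}$. At fixed noise, a mixed moment of total degree $a+b$ is damped by $\varepsilon^{a+b}$. For diagonal $X$ the measure lies on a line, and degrees up to $n$ give only $n+1$ real equations. For generic $X$ they give $R(n+1)(n+2)$ real equations, while a clump has $\lambda$ unknown locations.

**Remark V.3.** In Corollary V.2(c), the other clumps may be single sources. A distant source that is correlated with a clump serves as a reference signal for it.

**Remark V.4.** The square-root law does not depend on complex phases. For almost every real symmetric positive-definite $X$, Theorem V.1(b) holds with $\lambda_r$ in place of $\lceil\lambda_r/2\rceil$. Condition (1.3) then becomes $R(n+1)(n+2)\ge2\lambda$.

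**Remark V.5.** Suppose $n_*<\lambda-2$ and $\nu$ is fixed. At the resolution threshold, $L^{-1/2}\asymp_\nu\varepsilon^{\lambda+n_*}$ is much larger than the smallest nonzero eigenvalue of $Y$, which has order $\varepsilon^{2\lambda-2}$. So generic sources are counted and resolved while this eigenvalue is still far below the sampling error of $\widehat Y$.

## VI. Limits of MUSIC and ESPRIT

Let $U$ be the range of $\Phi$, and let $\widehat U$ be the span of the $S$ leading eigenvectors of $\widehat Y$.

**Definition VI.1.** A *signal space method* is an estimator $\widehat\Omega=F(\widehat U)$, where $F$ does not depend on $L$, is continuously differentiable near $U$, and maps the range of $\Phi(\Omega')$ to $\Omega'$ for all $\Omega'$ near $\Omega_\varepsilon$.

ESPRIT is such a method, because it returns the arguments of simple eigenvalues of a matrix that depends smoothly on $\widehat U$. For MUSIC, the squared distance from $\phi(\omega)$ to $U$ vanishes only on $\Omega_\varepsilon$. Its second derivative there is positive, since $\phi'(\omega_j)\notin U$. By the implicit function theorem, MUSIC is also such a method.

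**Theorem VI.2.** *Let Assumptions II.1 and II.2 hold, and fix $0<\eta\le\eta_0$. For every signal space method there is an $X'$ with $\|X'-X\|_2\le\eta$ such that, if the amplitudes have covariance $X'$ for each $L$, then*
$$
\liminf_{L\to\infty}\ \frac{\mathbb E\operatorname{md}(\widehat\Omega,\Omega_\varepsilon)^2}{\mathcal E_{\max}^2}\gtrsim1 .
$$
*The constant does not depend on the method.*

Consider equal clumps, a generic $X$ and fixed noise. The worst asymptotic error of any signal space method on $\mathcal N_\eta$ then exceeds that of Algorithm 1 by a factor of order at least $\mathrm{SRF}^{\lambda-1-n_*}$.

## VII. Conclusion and discussion

Without condition (1.2), the difficulty of multi-snapshot super-resolution is no longer determined by the largest clump and the extreme eigenvalues of $X$. At fixed noise, uncorrelated sources have the same exponent as a single snapshot. Generically correlated sources have an exponent within $\sqrt{\lambda/R}$ of the low-noise exponent $\lambda-1$. Reaching it requires more than the empirical signal space.

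These are statements about orders of magnitude, and we have not estimated the constants or tested them numerically. The constants necessarily deteriorate as a generic $X$ approaches a diagonal matrix. We do not claim that Theorem III.2 is optimal, and Theorem VI.2 makes no claim about methods that first average or smooth $\widehat Y$. Bounds that are uniform in $M$ remain open.

## VIII. Proofs

### A. Two estimates for clumps

For $b<\lambda_s$, let $u_{s,b}\in\mathbb R^S$ have entries $\tau_k^b$ for $k\in\Lambda_s$ and zero elsewhere. Let $V$ have these $S$ vectors as columns, ordered by non-decreasing $b$. Let $D$ be the diagonal matrix with the corresponding entries $\varepsilon^b$. Up to permutations, $V$ is block diagonal with Vandermonde blocks, so it is invertible. For $v\in\mathbb R^S$, with restriction $v_r$ to $\Lambda_r$, put
$$
Q_r(v)=\sum_{(a,s,b)}w_{a,b}^2\,|m_{a,s,b}(v_r)|^2 .
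$$
The estimate (8.2) below is a standard description of clustered Vandermonde matrices; compare [19].

**Lemma VIII.1.** *Let $g:\mathbb R\to\mathbb C^N$ have bounded derivatives of orders $0,\dots,\lambda$, and let $G$ have columns $g(\omega_j)$. For all $v\in\mathbb R^S$,*
$$
\big\|G\operatorname{diag}(v)X\Phi^*\Sigma^{-1/2}\big\|_F^2\lesssim\sum_rQ_r(v), \tag{8.1}
$$
*with a constant that depends on the derivative bounds. The two sides are comparable if $g(\omega)=(e^{-2\pi i(n+k/2)\omega})_{n=0}^{M-k-1}$ for an integer $0\le k\le S$. Moreover,*
$$
\Phi^*\Phi\asymp VD^2V^T,\qquad\text{and so}\qquad\sigma_S(\Phi)\asymp\varepsilon^{\lambda-1}. \tag{8.2}
$$

*Proof.* For $c\in\mathbb C^S$, Taylor's theorem gives
$$
Gc=\sum_r\sum_{a<\lambda_r}\frac{g^{(a)}(\theta_r)}{a!}\,\varepsilon^a\,u_{r,a}^Tc+O\Big(\sum_r\varepsilon^{\lambda_r}\|c_r\|\Big).
$$
The Vandermonde blocks are invertible, so $\varepsilon^{\lambda_r-1}\|c_r\|\lesssim\|DV^Tc\|$. The remainder is therefore $O(\varepsilon\|DV^Tc\|)$, and $\|Gc\|\lesssim\|DV^Tc\|$.

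For the exponential choice of $g$, the $S$ vectors $g^{(a)}(\theta_r)$ are linearly independent, by Hermite interpolation and $M-k\ge S$. In that case $\|Gc\|\asymp\|DV^Tc\|$ for small $\varepsilon$. Taking $k=0$ proves (8.2).

Next, the identity $\Sigma\Phi=\Phi(X\Phi^*\Phi+\nu^2I)$ gives
$$
\Phi^*\Sigma^{-1}\Phi=\big(X+\nu^2(\Phi^*\Phi)^{-1}\big)^{-1}\asymp V(I+\nu^2D^{-2})^{-1}V^T ,
$$
where we used (8.2) and $X\asymp V^{-T}V^{-1}$. Hence, for any matrix $B$ with $S$ columns,
$$
\|B\Phi^*\Sigma^{-1/2}\|_F^2\asymp\sum_{s,b}\min(1,\varepsilon^b/\nu)^2\,\|Bu_{s,b}\|^2 .
$$
Take $B=G\operatorname{diag}(v)X$, and apply the estimates for $\|Gc\|$ to $c=\operatorname{diag}(v)Xu_{s,b}$. Since $u_{r,a}^Tc=m_{a,s,b}(v_r)$, the lemma follows. ∎

**Lemma VIII.2.** *We have $Q_r(v)\gtrsim\kappa_r^2\|v_r\|^2$ for all real $v$. There is a real unit vector $v$ supported on $\Lambda_r$ with $Q_r(v)\lesssim\kappa_r^2$.*

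*Proof.* On a determining set, $\sum|m_{a,s,b}(v_r)|^2$ is a positive-definite quadratic form that does not involve $\varepsilon$ or $\nu$. There are finitely many such sets, so one constant serves for all of them. This gives the first claim.

The triples of weight strictly greater than $\kappa_r$ are not determining. A unit vector on which their moments vanish gives the second claim. ∎

Choose $\eta_0$ so small that, throughout $\mathcal N_{\eta_0}$, the matrices $V$ and $X$ stay uniformly invertible and the finitely many quadratic forms above stay uniformly positive definite. Then Lemma VIII.1 and the first claim of Lemma VIII.2 hold uniformly on $\mathcal N_{\eta_0}$, with $\kappa_r$ computed at the center. We may therefore omit primes when proving Theorem III.1.

### B. Preparation and proof of Theorems III.1 and III.2

Put $H=Y\Sigma^{-1/2}$ and
$$
\zeta=2\nu^{-1}\|E_LX_L^*\Phi^*\Sigma^{-1/2}\|_F+\|\nu^{-2}E_LE_L^*-I\|_F .
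$$
We have $\|X_L^*\Phi^*\Sigma^{-1/2}\|_F^2=\operatorname{tr}(\Sigma^{-1}Y)\le S$, so the first norm has mean square at most $\nu^2MS/L$. The second has mean square $M^2/L$. Since $S\le M/2$,
$$
\mathbb E\zeta^2\le6M^2/L. \tag{8.3}
$$
Let $Z=\Sigma^{-1/2}(\widehat Y-\Sigma)\Sigma^{-1/2}$. Expanding $\widehat Y$ and using $\|\Sigma^{-1/2}\|_2=1/\nu$ gives $\|Z\|_2\le\zeta$.

**Lemma VIII.3.** *(a) If $\zeta\le1/2$, then $|\widehat\nu^2-\nu^2|\le\zeta\nu^2$, and every matrix $T$ with $M$ columns and $\|T\|_F\le\sqrt M$ satisfies*
$$
\tfrac25\|TH\|_F-2\sqrt M\nu\zeta\ \le\ \|T\widehat H\|_F\ \le\ 3\|TH\|_F+2\sqrt{2M}\,\nu\zeta .
$$
*(b) For every value of $\zeta$, we have $\|T(\widehat p)H\|_F\le13\sqrt M\,\nu\zeta$.*

*Proof.* (a) We have $(1-\zeta)\Sigma\preceq\widehat Y\preceq(1+\zeta)\Sigma$, and the smallest eigenvalue of $\Sigma$ is $\nu^2$. This gives the bound on $\widehat\nu$. With $\widetilde H=(\widehat Y-\widehat\nu^2I)\Sigma^{-1/2}$, it also gives
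$$
\sqrt{2/3}\,\|T\widetilde H\|_F\le\|T\widehat H\|_F\le\sqrt2\,\|T\widetilde H\|_F .
$$
Since $\Sigma^{1/2}=H+\nu^2\Sigma^{-1/2}$,
$$
\widetilde H-H=HZ+\nu^2\Sigma^{-1/2}Z+(\nu^2-\widehat\nu^2)\Sigma^{-1/2}.
$$
Hence $\|T(\widetilde H-H)\|_F\le\frac12\|TH\|_F+2\sqrt M\nu\zeta$, and (a) follows.

(b) Let $z_j=e^{-2\pi i\omega_j}$ and $q(z)=\prod_j(z-z_j)$. Because $|z_j|=1$, a scalar multiple $p^\circ$ of $q$ belongs to $\mathcal P_S$. Write $T^\circ=T(p^\circ)$ and $\widehat T=T(\widehat p)$. Both have Frobenius norm at most $\sqrt M$. Also $T^\circ\Phi=0$ and $\|\widehat T\widehat H\|_F\le\|T^\circ\widehat H\|_F$. If $\zeta\le1/2$, part (a) yields
$$
\|\widehat TH\|_F\le\tfrac52(2+2\sqrt2)\sqrt M\nu\zeta\le13\sqrt M\nu\zeta .
$$

Now let $\zeta>1/2$. Comparing eigenvalues shows that $\widehat H^2\preceq\widehat Y$ and $\|\widehat Y^{1/2}-\widehat H\|_2\le\widehat\nu$. Testing $\widehat Y$ on a unit vector orthogonal to $U$ gives $\widehat\nu\le\|E_L\|_2$. Therefore
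$$
\|\widehat TY_L\|_F\le\|T^\circ\widehat H\|_F+\sqrt M\,\widehat\nu\le\|T^\circ Y_L\|_F+\sqrt M\,\widehat\nu\le2\sqrt M\|E_L\|_2 .
$$
Since $\|X_L^*\Phi^*\Sigma^{-1/2}\|_2\le1$,
$$
\|\widehat TH\|_F\le\|\widehat T\Phi X_L\|_F\le3\sqrt M\|E_L\|_2\le3\sqrt M\nu\sqrt{1+\zeta}\le13\sqrt M\nu\zeta .\qquad∎
$$

The next lemma uses Gershgorin inclusion for polynomial roots, an idea from [20].

**Lemma VIII.4.** *Let $p$ have degree at most $S$ and a unit coefficient vector, and put $\rho(p)=\max_j|p(z_j)/q'(z_j)|$. If $p_S=0$, then $\rho(p)\ge2^{-S}/S$. In all cases, Step 4 of Algorithm 1 applied to $p\in\mathcal P_S$ gives $\operatorname{md}(\widehat\Omega,\Omega_\varepsilon)\le C_S\,\rho(p)$, where $C_S$ depends only on $S$.*

*Proof.* By Lagrange interpolation,
$$
p(z)=p_S\,q(z)+\sum_j\frac{p(z_j)}{q'(z_j)}\,\frac{q(z)}{z-z_j}.
$$
The coefficient vectors of $q$ and $q/(z-z_j)$ have norm at most $2^S$. Thus $1\le2^S(|p_S|+S\rho(p))$, which proves the first claim.

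Since $\operatorname{md}\le1/2$, we may assume $\rho(p)\le2^{-S-1}/S$ for the second claim. Then $|p_S|\ge2^{-S-1}$. Put $h_j=p(z_j)/(p_Sq'(z_j))$. The interpolation formula shows that $p/p_S$ is the characteristic polynomial of $\operatorname{diag}(z_j)-h\mathbf 1^T$.

For $0\le t\le1$, the eigenvalues of $\operatorname{diag}(z_j)-t\,h\mathbf 1^T$ lie in the union of the disks with centers $z_j$ and radius $S\|h\|_\infty$. By continuity in $t$, each connected component of this union contains as many roots of $p$ as centers. The roots can therefore be labeled so that $|\widehat z_j-z_j|\le2S^2\|h\|_\infty$. Finally, $|\widehat\omega_j-\omega_j|_{\mathbb T}\le|\widehat z_j-z_j|/2$. ∎

*Proof of Theorem III.1.* Let $p\in\mathcal P_k$ with $k\le S$. By conjugate symmetry, the numbers $v_j=e^{\pi ik\omega_j}p(z_j)$ are real. Moreover, $T(p)\Phi=G\operatorname{diag}(v)$ for the exponential choice of $g$ in Lemma VIII.1. Lemmas VIII.1 and VIII.2 give
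$$
\|T(p)H\|_F\gtrsim\max_r\kappa_r\|v_r\| .
$$
Since $|q'(z_j)|\asymp\varepsilon^{\lambda_r-1}$ for $j\in\Lambda_r$, we obtain
$$
\rho(p)\lesssim\frac{\sqrt L\,\mathcal E}{\nu}\,\|T(p)H\|_F . \tag{8.4}
$$
Apply this to $\widehat p$. Lemmas VIII.3(b) and VIII.4 give $\operatorname{md}(\widehat\Omega,\Omega_\varepsilon)\lesssim\mathcal E\sqrt L\,\zeta$. Now square and use (8.3). ∎

*Proof of Theorem III.2.* By (8.3), with probability at least $1-\delta$ we have $\zeta\le M\sqrt{6/(\delta L)}\le1/2$. On this event, Lemma VIII.3(a) gives $\widehat\nu\asymp\nu$ and
$$
\|T^\circ\widehat H\|_F\le2\sqrt{2M}\,\nu\zeta\le4\sqrt M\,\widehat\nu\zeta .
$$
Hence (3.1) holds for $k=S$.

For $p\in\mathcal P_k$ with $k<S$, Lemma VIII.4 and (8.4) give $\|T(p)H\|_F\gtrsim\nu/(\sqrt L\,\mathcal E)$. If $\mathcal E\le c\sqrt\delta$ with $c$ small, the lower bound in Lemma VIII.3(a) shows that (3.1) fails for this $k$. ∎

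### C. Proof of Theorem IV.1

The upper bound follows from Theorem III.1 and from the constant estimator $\widehat\Omega=\Omega_\varepsilon$. For the lower bound we use Le Cam's method with two priors; see [21].

*Step 1: a second support.* Let $r$ attain the maximum in (2.1), put $n=\lambda_r$, and let $v$ be the unit vector from Lemma VIII.2. Set $t=c\min(1,\mathcal E/\varepsilon)$, where $c\in(0,1)$ is a small constant.

Let $f_0(x)=\prod_{j\in\Lambda_r}(x-\tau_j)$, and let $h$ be the real polynomial of degree less than $n$ with $h(\tau_j)=v_j$ for $j\in\Lambda_r$. For small $c$, the monic polynomial $f_0+th$ has the simple real roots
$$
\tau_j'=\tau_j-t\,v_j/f_0'(\tau_j)+O(t^2),\qquad j\in\Lambda_r .
$$
Keep the other offsets unchanged, and let $\Omega'$ be the resulting support, with matrix $\Phi'$. Then $\max_j|\tau_j'-\tau_j|\le\eta$, and
$$
d:=\operatorname{md}(\Omega_\varepsilon,\Omega')\asymp t\varepsilon\asymp\min(\varepsilon,\mathcal E).
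$$

*Step 2: a second covariance.* Interpolation at the points $\omega_k'$, $k\in\Lambda_r$, gives
$$
\phi(\omega)=\sum_{k\in\Lambda_r}\ell_k(\omega)\phi(\omega_k')+g(\omega)\prod_{k\in\Lambda_r}(\omega-\omega_k'). \tag{8.5}
$$
Here the $\ell_k$ are the Lagrange polynomials, and $g$ is a divided difference of $\phi$. By the Hermite–Genocchi formula, the derivatives of $g$ are bounded uniformly in the nodes.

At $\omega=\omega_j$ with $j\in\Lambda_r$, the product in (8.5) equals $\alpha v_j$, where $\alpha=t\varepsilon^n$. Also $\ell_k(\omega_j)=\delta_{kj}+O(t)$. Therefore
$$
\Phi=\Phi'B+\Gamma,\qquad B=I+O(t),\qquad\Gamma=\alpha\,G\operatorname{diag}(v),
$$
where $B$ is the identity on the other clumps. Put $X'=BXB^*$, so that $\|X'-X\|_2\le\eta/2$ for small $c$. With $\Sigma'=\Phi'X'\Phi'^*+\nu^2I$,
$$
\Sigma'-\Sigma=-\Gamma X\Phi^*-\Phi X\Gamma^*+\Gamma X\Gamma^* .
$$

*Step 3: the covariances are close.* The choice of $t$ gives
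$$
\alpha\le\varepsilon^n\qquad\text{and}\qquad\alpha\le\frac{c\,\nu}{\kappa_r\sqrt L}.
$$
We claim that $\alpha\le\nu\kappa_r$. If $\nu\ge\varepsilon^{n-1}$, this follows from the first inequality and (2.2). Otherwise $\kappa_r=1$ by (2.2), and it follows from the second.

Let $Z'=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. By (8.1) and the choice of $v$,
$$
\|Z'\|_F\lesssim\frac{\alpha\kappa_r}{\nu}+\frac{\alpha^2}{\nu^2}\le\frac{2\alpha\kappa_r}{\nu}\le\frac{2c}{\sqrt L}.
$$
The constant here does not depend on $c$.

*Step 4: testing.* Draw the amplitudes independently from $CN(0,X)$ with support $\Omega_\varepsilon$, or from $CN(0,X')$ with support $\Omega'$. The snapshots then have laws $\mathbb P_0=CN(0,\Sigma)^{\otimes L}$ and $\mathbb P_1=CN(0,\Sigma')^{\otimes L}$. For small $c$,
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=L\big(\operatorname{tr}Z'-\log\det(I+Z')\big)\le L\|Z'\|_F^2\le\tfrac18 .
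$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

Any estimate is at distance at least $d/2$ from one of the two supports. So under one of the two priors, the error is at least $d/2$ with probability at least $3/8$.

By Chebyshev's inequality, there is an $L_0$, depending only on $X$ and $\eta$, such that for $L\ge L_0$ each prior gives $\mathcal N_\eta$ probability at least $7/8$. Hence some instance in $\mathcal N_\eta$ has error at least $d/2$ with probability at least $1/4$. Thus $\mathfrak R_\eta\ge d/4$. ∎

### D. Proof of Theorem V.1 and Corollary V.2

*Proof of Theorem V.1(a).* The inequality $\mathcal E\le\mathcal E_{\max}$ follows from (2.2). If $X$ is diagonal, the moments with $s\ne r$ vanish, and
$$
m_{a,r,b}(v)=\sum_{j\in\Lambda_r}v_jX_{jj}\tau_j^{a+b}.
$$
The triples with $a+b\le\lambda_r-2$ impose at most $\lambda_r-1$ real equations. A determining set must therefore contain a triple with $a+b\ge\lambda_r-1$. Its weight is at most $\min(1,\varepsilon^{\lambda_r-1}/\nu)$, so the lower bound in (2.2) is an equality. ∎

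*Proof of Theorem V.1(b).* Each triple imposes at most two real equations, so a determining set has at least $\lambda_r/2$ elements. This proves the upper bound on $\kappa_r$.

For the equality, fix $r$ and a set $J$ of the form $\{(a,s,b):w_{a,b}\ge w\}$ with $2|J|\ge\lambda_r$. Only finitely many such sets occur as $\varepsilon$, $\nu$ and $w$ vary. The set $J$ is determining exactly when a real matrix, whose entries are linear in $X$, has rank $\lambda_r$. The sum of the squares of its $\lambda_r\times\lambda_r$ minors is a polynomial in $X$. It suffices to show that this polynomial is not identically zero, since we can then take the product over all $r$ and $J$.

If the $i$-th column of $V$ is $u_{s,b}$, let $n_i$ be the number of $a$ with $(a,s,b)\in J$. The weights do not depend on $s$ and are non-increasing in $a$ and $b$. Hence these values of $a$ are $0,\dots,n_i-1$, and
$$
n_1\ge n_2\ge\dots\ge n_S,\qquad\sum_in_i=|J| .
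$$
Call $W\in\mathbb C^{S\times S}$ *good* if the only $v\in\mathbb R^{\Lambda_r}$ satisfying
$$
\sum_{j\in\Lambda_r}v_j\tau_j^aW_{ji}=0\qquad\text{for all }i\text{ and all }a<n_i
$$
is $v=0$. We must find a Hermitian $X$ for which $XV$ is good.

First, good matrices exist. Since $2\sum_in_i\ge\lambda_r$, we can partition $\Lambda_r$ into possibly empty sets $A_i,A_i'$, $1\le i\le S$, with $|A_i|,|A_i'|\le n_i$. Let the $i$-th column of $W$ have real part $\mathbf 1_{A_i}$ and imaginary part $\mathbf 1_{A_i'}$. The real and imaginary parts of the equations are Vandermonde systems on $A_i$ and $A_i'$, and they force $v=0$.

Second, if $W$ is good and $N$ is invertible and upper triangular, then $WN$ is good. Indeed, for each $a$ the set $\{i:n_i>a\}$ is an initial segment. The columns of $W$ and of $WN$ in an initial segment have the same complex span, so the two systems are equivalent.

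Goodness is an open condition. We may therefore choose a good $W$ for which all leading principal minors of $V^TW$ are nonzero. Then $V^TW=\mathsf L\mathsf U$, with $\mathsf L$ lower triangular, $\mathsf U$ upper triangular, and both invertible. Define
$$
X=V^{-T}\mathsf L\mathsf L^*V^{-1}.
$$
This matrix is Hermitian and positive definite, and $XV=W\,\mathsf U^{-1}\mathsf L^*$. Since $\mathsf U^{-1}\mathsf L^*$ is invertible and upper triangular, $XV$ is good. ∎

For Remark V.4, each triple imposes at most one real equation when $X$ is real. The same proof applies with $|J|\ge\lambda_r$, real $W$, and empty sets $A_i'$.

*Proof of Corollary V.2.* (a) We have $w_{a,b}\asymp_\nu\varepsilon^{a+b}$. For $n\le\lambda-1$, exactly $R(n+1)(n+2)/2$ triples satisfy $a+b\le n$. Since $n_*\le\lambda-1$, Theorem V.1(b) gives $\kappa_r\asymp_\nu\varepsilon^{n_*}$. The bounds on $n_*$ follow from $(n+1)^2<(n+1)(n+2)<(n+2)^2$.

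(b) Put $b_*=\lceil\lambda/(2R)\rceil-1$. At least $\lambda/2$ triples have $a=0$ and $b\le b_*$, and fewer than $\lambda/2$ have $a=0$ and $b<b_*$. Hence
$$
w_{0,b_*}\le\kappa_r\le\max(\varepsilon,w_{0,b_*}).
$$
So $\kappa_r$ stays bounded below as $\varepsilon\to0$ exactly when $\nu=O(\varepsilon^{b_*})$.

(c) The largest weight is $\min(1,1/\nu)$, and it occurs at least $R\ge\lceil\lambda_r/2\rceil$ times. Thus $\kappa_r=\min(1,1/\nu)$ for every $r$. ∎

### E. Proof of Theorem VI.2

Let $P$ be the orthogonal projection onto $U^\perp$, and fix an index $j$ in a clump of size $\lambda$.

*Step 1: the derivative of the method is large.* Every subspace near $U$ is the range of $\Phi+\Xi$ for a unique small matrix $\Xi$ with $P\Xi=\Xi$. In this chart, the $j$-th output of the method is
$$
\omega_j+\operatorname{Re}\operatorname{tr}(A^*\Xi)+o(\|\Xi\|_F)
$$
for some matrix $A=PA$. This matrix does not depend on the amplitudes.

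Moving $\omega_j$ by $h$ corresponds to $\Xi=hP\phi'(\omega_j)e_j^T+O(h^2)$, where $e_j$ is the $j$-th coordinate vector. The method is exact on such subspaces, so $1\le\|A\|_2\|P\phi'(\omega_j)\|$. Now use (8.5) with the unperturbed nodes of the clump, apply $P$, and differentiate at $\omega_j$. This gives $\|P\phi'(\omega_j)\|\lesssim\varepsilon^{\lambda-1}$. Therefore
$$
\|A\|_2\gtrsim\varepsilon^{1-\lambda}. \tag{8.6}
$$

*Step 2: the limiting variance.* Let the amplitudes have covariance $X'$, and put $\Sigma'=\Phi X'\Phi^*+\nu^2I$ and $K=\Phi(\Phi^*\Phi)^{-1}X'^{-1}$. For fixed $\varepsilon$ and $\nu$, (8.3) gives $\widehat Y-\Sigma'=O_{\mathbb P}(L^{-1/2})$.

The coordinate $\Xi$ of $\widehat U$ satisfies $\widehat Y(\Phi+\Xi)=(\Phi+\Xi)C$, where $C=X'\Phi^*\Phi+\nu^2I+O_{\mathbb P}(L^{-1/2})$. Applying $P$ and keeping first-order terms yields
$$
\Xi=P\widehat YK+O_{\mathbb P}(L^{-1})=PE_L\,Y_L^*K+O_{\mathbb P}(L^{-1}).
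$$
The matrix $K^*Y_L$ depends on the noise only through $(I-P)E_L$, which is independent of $PE_L$. Conditionally on $K^*Y_L$, the variable $\sqrt L\operatorname{Re}\operatorname{tr}(A^*E_LY_L^*K)$ is thus a centered Gaussian with variance $\frac{\nu^2}2\operatorname{tr}(AK^*\widehat YKA^*)$. Hence $\sqrt L(\widehat\omega_j-\omega_j)$ converges in law to a centered Gaussian with variance
$$
\sigma^2=\frac{\nu^2}2\operatorname{tr}(AX'^{-1}A^*)+\frac{\nu^4}2\operatorname{tr}\big(AX'^{-1}(\Phi^*\Phi)^{-1}X'^{-1}A^*\big). \tag{8.7}
$$
With probability tending to one, the optimal matching pairs $\widehat\omega_j$ with $\omega_j$. Fatou's lemma for weak convergence then gives $\liminf_LL\,\mathbb E\operatorname{md}(\widehat\Omega,\Omega_\varepsilon)^2\ge\sigma^2$.

*Step 3: the choice of $X'$.* Let $\xi$ be a unit right singular vector of $\Phi$ for $\sigma_S(\Phi)$. Let $\xi'$ be a unit vector with $\|A\xi'\|=\|A\|_2$, with its phase chosen so that $\xi^*\xi'$ is real. There is a Hermitian unitary matrix $J$ with $J\xi=\xi'$, namely a Householder reflection or the identity.

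Choose $\beta>0$, depending only on $X$ and $\eta$, so that both matrices $(X^{-1}\pm\beta J)^{-1}$ are positive definite and within $\eta$ of $X$. By the triangle inequality, one of them, which we call $X'$, satisfies $\|AX'^{-1}\xi\|\ge\beta\|A\|_2$. Finally, $(\Phi^*\Phi)^{-1}\succeq\sigma_S(\Phi)^{-2}\xi\xi^*$. Combining (8.2), (8.6) and (8.7), we obtain
$$
\sigma^2\gtrsim\nu^2\varepsilon^{2-2\lambda}+\nu^4\varepsilon^{4-4\lambda}\ge L\,\mathcal E_{\max}^2 .\qquad∎
$$
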